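# On the Decidability of Output-Feedback Control for Deterministic Plants With Hidden Finite-State Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study output-feedback synthesis for a fixed plant with finite input and output sets. The plant runs in a loop with nondeterministic finite-state logic whose state the controller cannot see, and this logic is part of the problem instance. If the plant has an exact finite-state realization, the knowledge-based subset construction decides the problem for all ω-regular specifications.

(I) We prove the converse for every deterministic plant with a known initial state to which some nonempty input word returns it. If such a plant has no finite-state realization, synthesis is undecidable, already for safety and for reachability. We do not assume that the plant is linear, continuous or computable, or that it can be paused.

(II) We show that this equivalence fails under state feedback, without the return word, and with two possible initial states.

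## 1 Introduction

Abstraction-based controller design replaces a dynamical system by a finite-state one and solves a game on the result. Majumdar, Ozay and Schmuck [1] developed this method for controllers that see only finitely many output symbols. In their framework, a sound abstraction gives a sufficient test for the existence of a controller. A *finite-state realization* of the input/output behavior gives an exact test. They also point out that such realizations are rare. This raises the question whether some other method, such as a symbolic observer or an abstraction with counters, gives an exact test for plants that have none.

Consider a leaking tank whose level, measured from its set point, obeys $x^+=\lambda x+u$ with $u\in\{-1,0,1\}$. One sensor reports whether $x>0$. Between the tank and the controller sits finite-state logic, which may model valves, faults or a communication protocol. For $\lambda=1/2$, the tank started at $x=0$ has a finite-state realization, so synthesis is decidable whatever the logic is. For $\lambda=2/3$ it has none. We show that this fact alone makes synthesis undecidable.

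Finite abstractions for output feedback are constructed in [1, 4, 5]. Conditions for finite bisimulations of linear systems are given in [7], and completeness up to a robustness margin is established for state feedback in [6]. Undecidability under partial observation is known for particular models, including timed systems [8], pushdown systems [9] and mean-payoff games [10]. Those proofs use the clocks, stack or sums of the model at hand.

The closest general results come from language theory. Zetzsche, Kuske and Lohrey [11] show that any non-regular language generates the arithmetical hierarchy under rational transductions and Boolean operations. Bojańczyk, Kelmendi, Stefański and Zetzsche [12] show that monadic second-order logic becomes undecidable after adding any non-ω-regular language with a neutral letter. Both settings allow the underlying machine to be paused, and both allow nested quantification over whole words. A control loop offers neither: there is one plant, it moves at every step, and strategies are causal.

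We prove two results.

**(I)** For a deterministic plant that can return to its known initial state, output-feedback synthesis for its interconnections with finite-state logic is decidable *if and only if* the plant is finite-state realizable (Thm. 3.1). This holds separately for safety, reachability and ω-regular specifications. In this class, no exact synthesis method handles more plants than finite abstraction does.

**(II)** The equivalence needs output feedback, the return to the initial state, and the uniqueness of that state (Prop. 3.3).

As in [11], the only resource we extract from the plant is its infinite set of inequivalent states. Checking a player's claims by a hidden choice goes back to Reif [2], and storing counters as offsets between clocks is familiar from hybrid automata [13]. The new step is to build the clocks from an arbitrary plant, using the time needed to distinguish two of its states.

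## 2 Preliminaries

**Systems.** We write $[a;b]$ for an integer interval. Following [1], a *system* $S=(X,X_0,U,F,Y,H)$ has states $X$, initial states $X_0$, finite input and output sets $U$ and $Y$, a transition map $F:X\times U\rightrightarrows X$ with nonempty values, and an output map $H:X\to Y$.

**Trace Semantics.** A *path* is a sequence $x_0u_0x_1u_1\ldots$ with $x_0\in X_0$ and $x_{t+1}\in F(x_t,u_t)$. Its *external sequence* is $H(x_0)u_0H(x_1)u_1\ldots$, and $\mathrm{Ext}(S)$ is the set of these sequences. We call $S$ *finite-state realizable* if $\mathrm{Ext}(S)=\mathrm{Ext}(\widehat S)$ for some finite-state system $\widehat S$.

**Control Problem.** An *output-feedback controller* is a map $C:Y(UY)^*\to U$. It solves $\langle S,\psi\rangle$ if $\psi$ holds on every $y_0u_0y_1\ldots\in\mathrm{Ext}(S)$ with $u_t=C(y_0u_0\ldots y_t)$ for all $t$. Solvability depends only on $\mathrm{Ext}(S)$ and is preserved when this set shrinks. The *safety* specification $\Box\neg\mathsf{bad}$ asks to avoid a designated set of outputs. The *reachability* specification $\Diamond\mathsf{goal}$ asks to visit one.

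**Interconnections.** A *logic* for $S$ is a tuple $G=(Q,Q_0,V,Z,\delta,O)$. Here $Q,V,Z$ are finite, $\emptyset\ne Q_0\subseteq Q$, $O:Q\to Z$, and $\delta:Q\times V\times Y\rightrightarrows Q\times U$ has nonempty values. The system $S\bowtie G$ has states $Q\times X$, initial states $Q_0\times X_0$, inputs $V$ and output map $(q,x)\mapsto O(q)$. Under input $v$ it can move from $(q,x)$ to $(q',x')$ if, for some $u$,

$$(q',u)\in\delta(q,v,H(x))\quad\text{and}\quad x'\in F(x,u).$$

The logic sees only the external sequence of $S$. Hence $\mathrm{Ext}(S\bowtie G)$ depends only on $G$ and $\mathrm{Ext}(S)$, and is monotone in the latter.

**Plants.** A system $P$ is *deterministic* if $X_0=\{x_0\}$ and $F$ is single-valued. We then write $x\cdot w$ for the state reached from $x$ under $w\in U^*$. We call $P$ *returning* if $x_0\cdot w=x_0$ for some nonempty $w$. It is *at rest* if this holds for a single input, denoted $0$.

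In the spirit of Moore's experiments [14], define

$$d(p,q)=\min\{|w| : H(p\cdot w)\ne H(q\cdot w)\}\in\mathbb N\cup\{\infty\}.$$

States with $d(p,q)=\infty$ are *equivalent*. The following form of the Myhill–Nerode theorem is proved in the appendix.

**Lemma 2.1.** *For a deterministic system $P$, the following are equivalent.*

1. *$P$ is finite-state realizable.*
2. *Each language $L_y=\{w:H(x_0\cdot w)=y\}$ is regular.*
3. *The reachable states form finitely many equivalence classes.*
4. *The finite values of $d$ on reachable states are bounded.*

## 3 Output-Feedback Control and Finite-State Realizations

### 3.1 The Equivalence

In the next theorem the plant is fixed, so an algorithm may be tailored to it in any way.

**Theorem 3.1.** *Let $P$ be deterministic and returning. The following are equivalent.*

- *(a) $P$ is finite-state realizable.*
- *(b) Given a logic $G$ and an ω-regular $\psi$, solvability of $\langle P\bowtie G,\psi\rangle$ is decidable.*
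- *(c) Given a logic $G$ with designated bad outputs, solvability of $\langle P\bowtie G,\Box\neg\mathsf{bad}\rangle$ is decidable.*
- *(d) Given a logic $G$ with designated goal outputs, solvability of $\langle P\bowtie G,\Diamond\mathsf{goal}\rangle$ is decidable.*

*If (a) fails, the halting problem many-one reduces to the problem in (d), and its complement many-one reduces to the problem in (c).*

The proof occupies Sec. 4. Since the complement of the halting problem is not recursively enumerable, the theorem also limits methods that need not terminate, such as iterated abstraction refinement.

**Corollary 3.2.** *Let $P$ be deterministic and returning, but not finite-state realizable. Every algorithm that reports success only on solvable instances $\langle P\bowtie G,\Box\neg\mathsf{bad}\rangle$ fails to report success on some solvable instance.*

### 3.2 The Assumptions

**Proposition 3.3.** *In each of the following settings, there is a plant that is not finite-state realizable and for which synthesis is decidable for all logics and all ω-regular specifications.*

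1. *The plant is deterministic and at rest, but the controller sees the state of $P\bowtie G$.*
2. *The plant is deterministic but not returning.*
3. *The plant has a single-valued transition map and two initial states, both fixed by the input $0$.*

*Proof.* ▶ (1) Take the integrator $x^+=x+u$ with $x_0=0$, $u\in[-1;1]$, and output $1$ iff $x>0$. All integers are reachable and pairwise inequivalent. Under state feedback, the product with a deterministic parity automaton for $\psi$ is a parity game on a one-counter graph. Parity games on pushdown graphs are decidable [16].

▶ (2) Take one input, $x^+=x+1$, $x_0=0$, and output $1$ exactly on the set $\mathrm{Fac}$ of factorials. The output is not ultimately periodic, so the plant is not realizable. The condition "if this sequence is in $\mathrm{Ext}(P\bowtie G)$, then it satisfies $\psi$" is effectively expressible in monadic second-order logic over $(\mathbb N,<,\mathrm{Fac})$. This structure has a decidable monadic theory [17]. By [18, Thm. 1.2], the existence of a causal operator enforcing a monadic condition is decidable over any expansion of $(\mathbb N,<)$ by a unary predicate whose monadic theory is decidable.

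▶ (3) For a set $E$ of positive integers, define $P_E$ with inputs $\{0,1\}$ as follows. Its states are the pairs $(j,n)\in\{0,1\}\times\mathbb N$ and two absorbing states $\bot_0,\bot_1$. The state $\bot_1$ outputs $1$ and all others output $0$. The initial states $(0,0)$ and $(1,0)$ are fixed by input $0$. Input $1$ increments $n$. For $n\ge1$, input $0$ leads to $\bot_1$ if $j=1$ and $n\in E$, and to $\bot_0$ otherwise.

The all-zero output is always possible, so $\mathrm{Ext}(P_E)$ is monotone in $E$. Moreover, $E$ is the set of $n\geq 1$ for which the input word $1^n0$ can produce output $1$. Thus $P_E$ is realizable only if $E$ is ultimately periodic. For ultimately periodic $E$, a realization is computable and synthesis is decidable [2, 3].

Enumerate the instances $(G_k,\psi_k)$ and the ultimately periodic sets $E_k$ of positive integers. We maintain ultimately periodic sets $A\subseteq B$ with $B\setminus A$ infinite, starting with $A=\emptyset$ and $B=\mathbb N\setminus\{0\}$. Stage $k$ has two steps.

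▷ Let $E'$ consist of $A$ and every second element of $B\setminus A$. Decide instance $k$ for $P_{E'}$. Set $B:=E'$ if it is solvable, and $A:=E'$ otherwise. By monotonicity, its answer is now the same for all $E$ with $A\subseteq E\subseteq B$.

▷ Let $n=\min(B\setminus A)$. Remove $n$ from $B$ if $n\in E_k$, and add it to $A$ otherwise.

Let $E$ be the union of all the sets $A$. It differs from every $E_k$, so $P_E$ is not realizable. Instance $k$ is decided for $P_E$ by running the construction through stage $k$. ∎

## 4 Simulating Counter Machines

A *two-counter machine* $M$ has finitely many locations, including an initial and a halting one, and two counters that start at zero. Each instruction reads the location and which counters are zero. It determines the next location and counter changes $\Delta^1,\Delta^2\in[-1;1]$, and never decrements a zero counter. Halting of these machines is many-one complete for the recursively enumerable sets [15].

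We derive Thm. 3.1 from the following statement, in which the logic is fixed and the reduction does not depend on the dynamics.

**Theorem 4.1.** *Fix $U$, $Y$ and $0\in U$. There is a logic $G_0$, and for each $M$ one can compute an ω-regular safety property $\psi^{\rm safe}_M$ and an ω-regular co-safety property $\psi^{\rm reach}_M$, such that the following holds. For every deterministic plant $P$ over $U,Y$ that is at rest under $0$ and is not finite-state realizable,*

- *$\langle P\bowtie G_0,\psi_M^{\rm safe}\rangle$ is solvable iff $M$ does not halt;*
- *$\langle P\bowtie G_0,\psi_M^{\rm reach}\rangle$ is solvable iff $M$ halts.*

We first build a game of perfect information on several resettable copies of $P$ (Secs. 4.1–4.3). We then replace the copies by one hidden plant that is never reset (Sec. 4.4). Until the proof of Thm. 3.1, $P$ is deterministic and at rest.

### 4.1 Timers

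Define

$$D(s)=\{d(x_0\cdot w,\;x_0\cdot w') : w,w'\in U^s\}\setminus\{\infty\},\qquad T(s)=\max\bigl(D(s)\cup\{0\}\bigr).$$

Each $D(s)$ is finite. Prefixing both words with $0$ shows that $D(s)\subseteq D(s+1)$. By Lem. 2.1, $T(s)\to\infty$ if $P$ is not realizable. We use nothing else about the growth of $T$.

**The Game.** Two players, the *prover* and the *skeptic*, play with $K=60$ copies of $P$, all in state $x_0$ at time $0$. In step $t$, each makes a move in $\Omega=U^K\times\{0,1\}$, consisting of proposed inputs and a signal bit.

A *referee*, which is a deterministic finite automaton, reads both moves and the $K$ outputs at time $t$. It gives each copy a *command*. This is either an input or $\mathsf{reset}$, which puts the copy in $x_0$ at time $t+1$. Copies not in use are reset.

The prover wins if the referee ever accepts, and the skeptic wins otherwise. A strategy chooses the move in step $t$ from the moves in earlier steps. These determine the states of all copies at time $t$.

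**Timers.** A *timer* has an owner, a *start time* $a$ and an *arming time* $b>a$. It uses four copies, a left and a right one for each player, all in $x_0$ at time $a$.

- In steps $a,\ldots,b-1$, the owner chooses one input for both left copies and one for both right copies. At time $b$ these are in states $p$ and $q$, respectively. The *value* of the timer is $d(p,q)$.
- From step $b$ on, each player chooses one common input for their own left and right copy.
- The timer *rings* at the first time $t\ge b$ at which the two copies of some player have different outputs.

A player *tests* a timer by applying a shortest word that distinguishes $p$ from $q$, if one exists. All strategies below test every timer. In any play where one player does so, we have:

**(T1)** A timer of value $v$ armed at $b$ rings exactly at $b+v$, and never if $v=\infty$. Both players know $v$ at time $b$.

**(T2)** Its value lies in $D(b-a)\cup\{\infty\}$. An owner who knows $b$ at time $a$ can give it any value in $D(b-a)$.

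### 4.2 The Referee

If the players compete to give a timer the largest finite value, a loading interval of length $s$ is followed by a waiting interval of length $T(s)$. The waiting interval can be used to load the next timer. Two such chains, started with the same $s$, keep a constant offset regardless of what $T$ is. We use three chains and store the counters in their offsets.

The difficulty is that the skeptic could load a timer of infinite value, which no finite wait can tell from a large finite value. We therefore let the prover commit to a *deadline*. A deadline could in turn cut off different chains at different values. A *challenge* timer lets the skeptic expose this.

The game $\Gamma(P,M)$ has the following rules. A player chooses an arming time by signaling one step earlier.

**(R1) Opening.** The prover owns a *deadline* timer and a *seed* timer. Both start at time $0$ and are armed at a time $o$ chosen by the prover. Let $h$ be the time at which the deadline rings. The skeptic owns the *challenge* timer, which starts at $o$. The skeptic chooses its arming time, or never arms it.

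**(R2) Rounds.** For each chain $i\in[0;2]$, put $b_0^i=o$ and let $f_0^i$ be the time at which the seed rings. For $k\ge1$, each player owns a timer $(i,k)$, started at $a_k^i$ and armed at $b_k^i$. Let $f_k^i$ be the time at which the prover's timer $(i,k)$ rings.

At time $b_k^0$, for $k\ge0$, the referee executes the next instruction of $M$. It treats counter $i\in\{1,2\}$ as zero iff $b_k^i=b_k^0$. With the resulting changes $\Delta_k^1,\Delta_k^2$ and with $\Delta_k^0=0$, it schedules

$$a_{k+1}^i=b_k^i+2+\Delta_k^i,\qquad b_{k+1}^i=f_k^i+2+\Delta_k^i.\tag{1}$$

**(R3) Order.** Events must occur in the order $b_k^0\le b_k^i<f_k^j$ for all $i,j,k$. The referee rejects permanently as soon as an event occurs out of this order.

**(R4) Stop.** The simulation stops at the first time $e$ at which one of the following happens:

- $e=b_k^0$ and the current location is the halting one; or
- $e=f_k^i$ with $k\ge1$, and the skeptic's timer $(i,k)$ has not rung by time $e$. That timer is then *disputed*.

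After time $e$, no timer is started or armed and (R3) is no longer checked. Armed timers keep running.

**(R5) Verdict.** At time $h$, the referee accepts iff it has not rejected, the simulation stopped at some $e<h$, no disputed timer has rung by time $h$, and the challenge does not ring exactly at time $h$.

**Example 4.2.** For the integrator of Prop. 3.3, $T(s)=s$. Suppose that the seed has value $10$, the first instruction increments counter $1$, and both players load maximal finite values. Measured from $o$, the three chains have $a_1=(2,3,2)$, $b_1=(12,13,12)$ and $f_1=(22,23,22)$. Chain $1$ now lags by one step, which is the value of counter $1$.

**Finiteness.** Without a dispute, both timers $(i,k)$ have rung by time $f_k^i$, and $f_k^i<b_{k+1}^i<a_{k+2}^i$. Their copies can therefore be reset and reused for $(i,k+2)$. So $3+3\cdot2\cdot2=15$ timers, or $60$ copies, suffice.

By (R3), $b_k^i<b_{k+1}^0$, so the chains are never more than one round apart. The vector $\Delta_k$ is needed only between $b_k^0$ and $b_{k+2}^0$. The referee thus stores a location, two change vectors, the phases of the timers, the round numbers modulo $4$, and boundedly many countdowns of length at most $3$. It is a finite automaton computable from $M$, $U$ and $Y$.

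### 4.3 Correctness

**Proposition 4.3.** *If $M$ halts and $P$ is not finite-state realizable, the prover has a winning strategy in $\Gamma(P,M)$.*

*Proof.* Let $M$ halt after $N$ instructions. Let $n_k^i\le N$ be the value of counter $i$ after $k$ instructions, and put $n_k^0=0$. Every iterate of $T$ tends to infinity. We can thus choose $s_0\geq 1$ such that the numbers $s_{j+1}=T(s_j)$ satisfy $s_1,\ldots,s_{N+1}>N$. Put $W=\sum_{j=1}^N(s_j+2)$ and choose $o\ge s_0$ with

$$T(o)>W+T(W).$$

The prover arms the opening timers at $o$, with deadline value $T(o)$ and seed value $s_1\in D(s_0)\subseteq D(o)$. The prover's timers $(i,k)$ get the value $s_{k+1}$. By induction using (1), as long as the simulation runs,

$$b_k^i=b_k^0+n_k^i,\qquad f_k^i=b_k^i+s_{k+1},\qquad b_{k+1}^i-a_{k+1}^i=s_{k+1}.$$

The last identity and (T2) make the prescribed values available. The first makes the zero tests correct. Rule (R3) holds because $0\le n_k^i\le N<s_{k+1}$.

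The simulation stops at $b_N^0=o+W$, or earlier through a dispute. Hence $e\le o+W<h$.

A disputed timer $(i,k)$ has loading time $s_k$ and value greater than $T(s_k)$. By (T2) its value is infinite, so it never rings.

If the challenge is armed, this happens by time $o+W$. It then rings by time $o+W+T(W)<h$, or never. So the referee accepts. ∎

**Proposition 4.4.** *If $M$ does not halt, the skeptic has a winning strategy in $\Gamma(P,M)$.*

*Proof.* We may assume that $o$ and $h$ are finite, since otherwise the referee never accepts. By (T1), the skeptic knows $h$ at time $o$. Define

$$g=\min\{t>o: h-t\in D(t-o)\},\qquad D_h(s,b)=\{v\in D(s): b+v\le h\},$$

with $\min\emptyset=\infty$. The skeptic plays as follows.

- If $g<\infty$, the challenge is loaded so as to be armed at $g$ with value $h-g$.
- The skeptic's timer $(i,k)$ gets the value $\max D_h(b_k^i-a_k^i,\,b_k^i)$. It is loaded arbitrarily if this set is empty or $b_k^i=\infty$.

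The second rule is causal. By (T1), $f_{k-1}^i$ is known at time $b_{k-1}^i<a_k^i$, so (1) gives the scheduled time $b_k^i$ before loading starts.

Suppose that the referee accepts a play of this strategy. Then $e<h$. We show that $M$ halts.

▶ *We have $e<g$.* Otherwise the challenge is armed at $g$ and rings at $h$, contrary to (R5).

▶ *For $s\ge1$, the set $D_h(s,b)$ is the same for all $b\in[o+s;e]$.* Otherwise there are $b<b'$ in this interval and $v\in D(s)$ with $b+v\le h<b'+v$. Put $t=h-v$. Then $o+s\le t<e$ and

$$h-t=v\in D(s)\subseteq D(t-o).$$

This gives $g\le t<e$, a contradiction.

▶ *There is no dispute, and whenever $k\ge1$ and $f_k^i\le e$,*

$$f_k^i-b_k^i=\max D_h(b_k^i-a_k^i,\,b_k^i).\tag{2}$$

Indeed, the prover's value $f_k^i-b_k^i$ belongs to this set, by (T2) and $e<h$. The skeptic's value is its maximum. If the maximum were strictly larger, the skeptic's timer would be disputed and would ring by time $h$, contrary to (R5). So both timers ring together.

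▶ *The simulation is faithful.* Since there is no dispute, $e=b_N^0$ for some $N$, and the referee reaches the halting location after $N$ instructions. For $k\le N-1$, (R3) and (1) give $b_k^i<f_k^0<e$. For $k\le N-2$ they also give $f_k^i<b_{k+1}^i<e$.

We claim that $f_k^i-b_k^i$ is independent of $i$ for $k\le N-2$. For $k=0$ it is the seed value. Let $1\le k\le N-2$, and let $s\ge1$ be the common value in round $k-1$. By (1), $b_k^i-a_k^i=s$ for each $i$. As $a_k^i>o$, all $b_k^i$ lie in $[o+s;e]$. The previous two steps now prove the claim for $k$.

Consequently, (1) gives

$$b_{k+1}^i-b_{k+1}^0=b_k^i-b_k^0+\Delta_k^i\qquad(k\le N-2).$$

The offsets start at zero. By induction they equal the true counter values in rounds $0,\ldots,N-1$, so all $N$ instructions are executed correctly. Hence $M$ halts, a contradiction. ∎

### 4.4 One Hidden Copy

The logic $G_0$ makes the controller predict the outputs of all $K$ copies, and secretly uses the real plant to check one of them.

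Its state is $(j,\mu,\mathsf{alarm})$, where $j\in[1;K]\cup\{\mathsf{wait},\mathsf{off}\}$, $\mu\in\Omega$, and $\mathsf{alarm}$ is a bit. It displays only $(\mu,\mathsf{alarm})$. The move $\mu$ is chosen nondeterministically at every time, including time $0$. Initially the alarm is off and $j$ is any value other than $\mathsf{off}$.

The controller's input consists of a move $\mu'\in\Omega$, predictions $\hat y\in Y^K$, and commands $c\in(U\cup\{\mathsf{reset}\})^K$. With plant output $y$, a step is as follows.

- If $j\in[1;K]$, the logic turns the alarm on permanently when $\hat y_j\ne y$. If $c_j\in U$, it applies $c_j$ and keeps $j$. Otherwise it applies $0$ and moves to $\mathsf{off}$.
- If $j=\mathsf{wait}$, it applies $0$. It either keeps waiting or moves to some $j'$ with $c_{j'}=\mathsf{reset}$.
- If $j=\mathsf{off}$, it applies $0$ and stays off.

The commands define states $z_t^1,\ldots,z_t^K$ of $K$ virtual copies started in $x_0$. The predictions in step $t$ are *correct* if $\hat y_j=H(z_t^j)$ for all $j$.

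**Lemma 4.5.** *Fix sequences of displayed moves and controller inputs. If all predictions are correct, no path with these sequences raises the alarm. If the first wrong prediction occurs in step $t$, some such path has the alarm off through time $t$ and on from time $t+1$.*

*Proof.* By induction, using $x_0\cdot0=x_0$, the plant is in $x_0$ while $j=\mathsf{wait}$ and in $z^j_t$ while $j\in[1;K]$. Hence only a wrong prediction can raise the alarm.

Suppose that copy $j$ is mispredicted in step $t$. Take the path that waits until the last reset of copy $j$ before step $t$ and then moves to $j$. If there is no such reset, take the path that starts with $j$. This path raises the alarm at time $t+1$. ∎

*Proof of Thm. 4.1.* Assign one role in $\Gamma(P,M)$ to the controller and let $\mu$ be the opponent's move. A deterministic finite monitor runs the referee on $\mu$, $\mu'$ and $\hat y$. It maintains two permanent flags. At time $t$:

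- $\mathsf{acc}$ holds if this referee accepted in an earlier step;
- $\mathsf{foul}$ holds if the alarm is on, or if $c$ differed from the referee's commands in an earlier step.

With the controller as skeptic, put $\psi_M^{\rm safe}=\Box\neg(\mathsf{acc}\vee\mathsf{foul})$. With the controller as prover, put $\psi_M^{\rm reach}=\Diamond(\mathsf{acc}\wedge\neg\mathsf{foul})$. By Props. 4.3 and 4.4, it suffices to prove the following two statements.

▶ *If the controller's role has a winning strategy, the problem is solvable.* The controller follows that strategy, predicts correctly, and issues the referee's commands. It can do so because the virtual states are determined by its own past inputs. By Lem. 4.5 there is no foul. Every path then describes a play that the controller's role wins.

▶ *If the opponent has a winning strategy, the problem is unsolvable.* Fix a controller $C$. Consider the path on which $j=\mathsf{wait}$ forever and $\mu$ follows the opponent's strategy.

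Suppose that $C$ gives correct predictions and the referee's commands as long as $\mathsf{acc}$ is false. Then the path follows a play of $\Gamma(P,M)$ up to acceptance, or forever. The opponent wins that play, so the specification is violated.

Otherwise, let $t$ be the first step with a wrong prediction or command, so that $\mathsf{acc}$ is false through time $t$. A wrong command causes a foul at time $t+1$. For a wrong prediction, Lem. 4.5 gives a path prefix with the same displayed history through time $t$ and a foul at time $t+1$. This prefix is compliant with $C$ and extends to a compliant path. In both cases the specification is violated. ∎

*Proof of Thm. 3.1.* Suppose that (a) holds, and let $\widehat P$ be a finite-state realization. Then $\mathrm{Ext}(P\bowtie G)=\mathrm{Ext}(\widehat P\bowtie G)$. Output-feedback synthesis for a finite-state system and an ω-regular specification on its external sequences is decidable by the subset construction [1–3]. This gives (b), which implies (c) and (d).

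Suppose that (a) fails. By Lem. A.1 in the appendix, we may assume that $P$ is at rest. Combine $G_0$ and the monitor into one logic that also displays the two flags. The flags are determined by the external history, so they give the controller no new information. Put $\mathsf{bad}=\mathsf{acc}\vee\mathsf{foul}$ for the safety instance and $\mathsf{goal}=\mathsf{acc}\wedge\neg\mathsf{foul}$ for the reachability instance. Thm. 4.1 gives both reductions, so (b), (c) and (d) fail. ∎

## 5 Hybrid System Examples

To apply Thm. 3.1, one only has to determine whether infinitely many reachable states are pairwise inequivalent. Below, "synthesis" refers to any of the problems (b)–(d).

**Example 5.1.** The system $\Sigma_1$ of [1] moves on $(\mathbb R/3\mathbb Z)^2$ by the two translations $\pm(\alpha,\alpha)$, with $\alpha=0.4$, and reports the unit square containing its state. Let $\alpha$ be arbitrary and start at the origin. The two inputs cancel, so the plant is returning.

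For rational $\alpha$, finitely many states are reachable. For irrational $\alpha$, the available translations are dense in the diagonal circle. Two distinct points of this circle can be written as $z$ and $z+\eta$ with $0<\eta\le3/2$. Moving $z$ into $(1-\min(\eta,1),\,1)$ gives them different outputs. Hence *synthesis is decidable iff $\alpha$ is rational.*

**Example 5.2.** Consider the tank $x^+=\lambda x+u$ with $0<\lambda<1$, $x_0=0$, $u\in[-1;1]$, and output $1$ iff $x>0$. A *Pisot number* is a real algebraic integer greater than $1$ whose other conjugates have modulus less than $1$. We claim that *synthesis is decidable iff $\lambda\le1/2$ or $1/\lambda$ is a Pisot number.*

Put $\beta=1/\lambda$. The output after $u_0\ldots u_{t-1}$ is $1$ iff $\sum u_i\beta^i>0$. Reversal preserves regularity, so by Lem. 2.1 the tank is realizable iff the plant $z^+=\beta z+u$, with the same initial state and sensor, is realizable. The reachable set of the latter is

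$$\Lambda=\Big\{\sum_{i<t}u_i\beta^i : t\in\mathbb N,\ u_i\in[-1;1]\Big\}.$$

All states $z\ge1/(\beta-1)$ are equivalent, and so are all states $z\le-1/(\beta-1)$. If $\beta\ge2$, the only reachable state strictly between these bounds is $0$. If $\beta$ is Pisot, $\Lambda$ is uniformly discrete [20; see also 19, Sec. 1]. Both cases give finitely many classes.

If $\beta<2$ is not Pisot, $\Lambda$ is dense in $\mathbb R$ by Feng's theorem [19, Thm. 1.2]. Take $z<z'$ in $[-1/2,1/2]$. Since $\beta<2$, inputs can keep the midpoint of their two trajectories in this interval. The gap grows as $\beta^t(z'-z)$, so the signs eventually differ. There are thus infinitely many classes.

**Remark 5.3.** By Prop. 3.3, the theorem does not extend to all nondeterministic plants. The undecidability in Ex. 5.2 does, however, extend to the disturbed tank $x^+=\lambda x+u+w$ with $x_0=0$, $u\in[-2;2]$ and unobserved real $w\in[-1,1]$.

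Let $G_0$ secretly choose $\sigma\in\{-1,1\}$ at time $0$ and add it to every input it applies. For $\sigma=-1$, the level never exceeds the undisturbed one, and the alarm is raised only if $y=1$ and $\hat y_j=0$. For $\sigma=1$, the level is never below the undisturbed one, and the alarm is raised only if $y=0$ and $\hat y_j=1$. Correct predictions then raise no alarm. A wrong one is detected for the appropriate $\sigma$ and $w\equiv-\sigma$. So Lem. 4.5 holds, and the rest of the reduction is unchanged.

## A Additional Proofs

*Proof of Lem. 2.1.* ▷ (1)⇒(2): A finite-state realization, read as a nondeterministic automaton whose accepting states have output $y$, accepts $L_y$.

▷ (2)⇒(3): The class of $x_0\cdot w$ is determined by the residual languages $w^{-1}L_y$, $y\in Y$, of which there are finitely many.

▷ (3)⇒(1): Equivalence respects outputs and transitions, so the quotient of the reachable part is a realization.

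▷ (3)⇔(4): The value $d(p,q)$ depends only on the classes of $p$ and $q$. Conversely, if all finite values are at most $k$, the class of a reachable state is determined by its outputs on the finitely many words of length at most $k$. ∎

The last lemma reduces returning plants to plants at rest.

**Lemma A.1.** *Let $P$ be deterministic and returning, but not finite-state realizable. There is a deterministic plant $P'$ at rest, also not finite-state realizable, such that problems (c) and (d) of Thm. 3.1 for $P'$ many-one reduce to the respective problems for $P$.*

*Proof.* Let $x_0\cdot w=x_0$ with $|w|=p\ge1$. The plant $P'$ has inputs $U^p$ and states $X\times Y^p$, and it outputs its second component. Under the input $u_1\ldots u_p$, it moves from $(x,r)$ to

$$\bigl(x\cdot u_1\ldots u_p,\ (H(x),\,H(x\cdot u_1),\,\ldots,\,H(x\cdot u_1\ldots u_{p-1}))\bigr).$$

Its initial state is $(x_0,r_0)$, where $r_0$ is the record produced from $x_0$ by $w$. So $P'$ is at rest under the input $w$.

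For any $v\in U^*$, pad $v$ to the least multiple of $p$ greater than $|v|$. Then $H(x_0\cdot v)$ is an entry of the resulting output of $P'$, at a position determined by $|v|$ modulo $p$. If $P'$ were realizable, every $L_y$ would therefore be regular, contrary to Lem. 2.1.

Given a logic $G'$ for $P'$, let $G$ simulate each of its steps in $p$ steps. The logic $G$ stores the latest record, initially $r_0$. At the start of a block, it reads the controller's input and makes a transition of $G'$ using this record. It applies the resulting $p$ inputs to $P$ and collects the new record. During the block it ignores further controller inputs, and it updates its displayed output only at the end.

The external sequences of $P\bowtie G$ are those of $P'\bowtie G'$, with each output repeated $p$ times and arbitrary ignored inputs inserted. Solvability of safety and reachability is thus unchanged. ∎
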